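# Sharp Decay Rates for the Step Lengths of the Hybrid Conjugate Gradient Method hNPRPDY

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hNPRPDY method of Choufa and Ziadi is a convex combination of the NPRP and Dai–Yuan conjugate gradient methods. Its authors warn that its step lengths $\alpha_k$ cannot be assumed to stay away from zero. We determine how fast they can tend to zero when the level set is bounded and the gradient is Lipschitz continuous.

Under the strong Wolfe conditions with $\sigma<1/2$, we prove $\limsup\alpha_k^{1/k}\ge\sqrt{1-2\sigma}$. Equality is attained by admissible steps on a $C^\infty$ function of three variables. Hence the step lengths can be summable, which is impossible for either parent method and impossible in the plane.

Under exact line search we prove $\limsup k^{1/2}\alpha_k>0$. This improves to $\limsup k^{(1-\nu)/2}\alpha_k>0$ when the Hessian is $\nu$-Hölder continuous, and the exponents are sharp for $\nu<1$. In particular, with exact line search a Lipschitz Hessian rules out $\alpha_k\to0$, whereas no smaller Hölder exponent does. All our examples are nonconvex.

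**2000 Mathematics Subject Classification:** 90C30, 65K05.

**Key words:** hybrid conjugate gradient method, step length, strong Wolfe conditions, exact line search, Hölder continuous Hessian.

## 1 Introduction

Nonlinear conjugate gradient methods solve the problem $\min\{f(x):x\in\mathbb R^n\}$ with only a few stored vectors. Writing $g_k=\nabla f(x_k)$, they iterate

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k. \tag{1}$$

The step length $\alpha_k>0$ is usually required to satisfy the strong Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k, \tag{2}$$

where we always take $0<\delta<\sigma<1/2$. We call the line search *exact* if $f(x_{k+1})\le f(x_k)$ and $g_{k+1}^Td_k=0$. Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Table 1 lists the parameters we need.

**Table 1: Conjugate gradient parameters**

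| Method | $\beta_k$ |
|---|---|
| Hestenes–Stiefel (HS) | $g_{k+1}^Ty_k/y_k^Td_k$ |
| Dai–Yuan (DY) [4] | $\Vert g_{k+1}\Vert^2/y_k^Td_k$ |
| NPRP [15], a variant of [14] | $\big(\Vert g_{k+1}\Vert^2-\frac{\Vert g_{k+1}\Vert}{\Vert g_k\Vert}\lvert g_{k+1}^Tg_k\rvert\big)/\Vert g_k\Vert^2$ |
| hDYz [5] | $\max\{0,\min\{\beta_k^{HS},\beta_k^{DY}\}\}$ |

Hu and Storey [11] and Dai and Yuan [5] built hybrid methods by truncating one parameter by another. Andrei [2] used convex combinations instead. Choufa and Ziadi [3] applied the second idea to NPRP and DY. They report that an earlier version of their proof used a bound $\alpha_k\ge\lambda>0$, and they withdraw it in favour of Property $(*)$ of Gilbert and Nocedal [9]. They give no run on which the bound fails.

The standard estimate is $\alpha_k\ge(1-\sigma)|g_k^Td_k|/(L\|d_k\|^2)$, where $L$ is the Lipschitz constant of the gradient. Under sufficient descent, it gives a uniform bound if $\|d_k\|/\|g_k\|$ is bounded. This is the case for the Polak–Ribière–Polyak method with exact line search on smooth strongly convex functions; see Das Gupta et al. [6]. In the other direction, $\|d_k\|$ can grow exponentially for the conjugate descent method (see [10]). Powell [13] and Diao [7] constructed runs of other conjugate gradient methods on which the gradients stay away from zero. We know of no earlier result that determines the fastest possible decay of the step lengths.

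This paper asks whether the step lengths of hNPRPDY can tend to zero, and how fast. Table 2 gives the answer for infinite runs with a bounded level set and a Lipschitz gradient.

**Table 2: Main results**

| Line search | Additional smoothness | Every run satisfies | Some run satisfies |
|---|---|---|---|
| strong Wolfe | none, or $C^\infty$ | $\limsup\alpha_k^{1/k}\ge\sqrt{1-2\sigma}$ | $\alpha_k^{1/k}\to\sqrt{1-2\sigma}$ |
| exact | none ($\nu=0$), or $\nu$-Hölder Hessian with $\nu<1$ | $\limsup k^{(1-\nu)/2}\alpha_k>0$ | $\alpha_k\asymp k^{-\kappa}$, for any given $0<\kappa<\frac{1-\nu}2$ |
| exact | Lipschitz Hessian, or $C^\infty$ | $\limsup\alpha_k>0$ | $\alpha_k\to0$ along a set of density one |

Here $\asymp$ means that the ratio of the two sides lies between positive constants. The rest of this section describes the method and its descent property. Section 2 proves the lower bounds, and Section 3 constructs the examples.

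### 1.1 The convex combination

The hNPRPDY parameter is $\beta_k^H=(1-\theta_k)\beta_k^{NPRP}+\theta_k\beta_k^{DY}$. The weight $\theta_k$ solves $d_{k+1}^Ty_k=0$ and is then truncated to $[0,1]$. Equivalently,

$$\beta_k^H=\operatorname{median}\{\beta_k^{NPRP},\beta_k^{HS},\beta_k^{DY}\}. \tag{3}$$

This is the description accompanying formula (10) of [3]. (To agree with it, the quantity $\varepsilon$ in formula (9) there should have the factor $\|g_k\|^2$ in place of $\|g_{k+1}\|^2$.)

We omit the stopping test and assume $g_k\ne0$ for all $k$. We use the notation

$$\gamma_k=\|g_k\|,\quad \hat g_k=\frac{g_k}{\gamma_k},\quad h_k=\|s_k\|,\quad u_k=\frac{d_k}{\|d_k\|},\quad r_k=\frac{\gamma_{k+1}}{\gamma_k},\quad c_k=\hat g_k^T\hat g_{k+1},$$

$$p_k=-g_k^Td_k,\quad q_k=\frac{p_k}{\gamma_k^2},\quad \tau_k=\frac{g_{k+1}^Td_k}{p_k},\quad \omega_k=\frac{\gamma_k}{\|d_k\|},\quad Q_k=\frac{\|d_k\|}{\gamma_k^2},\quad \rho_k=\frac{\beta_k}{r_k^2}.$$

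Then

$$\gamma_k\omega_kQ_k=1,\qquad \alpha_k=h_k\omega_k^2Q_k, \tag{4}$$

and the three parameters in (3) correspond to

$$\rho_k^{NPRP}=1-|c_k|,\qquad \rho_k^{HS}=\frac{1-c_k/r_k}{q_k(1+\tau_k)},\qquad \rho_k^{DY}=\frac1{q_k(1+\tau_k)}. \tag{5}$$

We call a method (1) *dominated* if $0\le\beta_k\le\beta_k^H$ along its own iterates. Our two main lower bounds hold for all dominated methods. These include hNPRPDY and hDYz, and under exact line search also NPRP.

### 1.2 Sufficient descent

The next lemma uses the induction of Al-Baali [1]. Exact line search is included by taking $\sigma=0$.

**Lemma 1.** *Suppose that $0\le\beta_k\le\max\{\beta_k^{NPRP},\beta_k^{DY}\}$ and $|\tau_k|\le\sigma<1/2$ for all $k$. Then*

$$\frac{1-2\sigma}{1-\sigma}\le q_k\le\frac1{1-\sigma},\qquad \rho_k\le\frac1{1-2\sigma}.$$

*Moreover, $\rho_k\le q_{k+1}/q_k$ whenever $\beta_k\le\beta_k^{DY}$.*

*Proof.* We have $q_0=1$ and $q_{k+1}=1-\rho_kq_k\tau_k$. If the bounds on $q_k$ hold, then (5) gives
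$$0\le\rho_kq_k\le\max\{q_k,(1+\tau_k)^{-1}\}\le(1-\sigma)^{-1}.$$
This yields the bounds on $\rho_k$ and $q_{k+1}$. If $\beta_k\le\beta_k^{DY}$, then $\rho_kq_k(1+\tau_k)\le1$, that is, $\rho_kq_k\le q_{k+1}$. □

## 2 Lower bounds for the step lengths

The following two assumptions are in force throughout this section.

**Assumption 1.** *The set $\Lambda=\{x:f(x)\le f(x_0)\}$ has finite diameter $D$.*

**Assumption 2.** *The gradient of $f$ is $L$-Lipschitz on an open convex set $\mathcal N\supset\Lambda$.*

They give a constant $\Gamma$ with $\gamma_k\le\Gamma$. By (4),

$$1/\omega_k\le\Gamma Q_k. \tag{6}$$

Under the hypotheses of Lemma 1 we also have $(1-2\sigma)\gamma_k^2\le y_k^Td_k\le L\alpha_k\|d_k\|^2$, so

$$(1-2\sigma)\omega_k^2\le L\alpha_k. \tag{7}$$

**Lemma 2.** *Consider a dominated method with $|\tau_k|\le\sigma<1/2$, and put $L_\sigma=2L/(1-2\sigma)$. Then*

$$\omega_k^2\le L_\sigma\alpha_k\omega_{k+1}. \tag{8}$$

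*If $\alpha_k\le a_k$ for $k\ge k_0$, where $a_k$ is nonincreasing and $\liminf a_k^{1/k}>0$, then $\omega_k\le L_\sigma a_k$ for $k\ge k_0$.*

*Proof.* Since $\gamma_{k+1}(1-|c_k|)\le\gamma_{k+1}\sqrt{1-c_k^2}\le\|y_k\|$, formula (3) gives
$$\beta_k\le\max\{\beta_k^{NPRP},\beta_k^{HS}\}\le\frac{\gamma_{k+1}\|y_k\|}{(1-2\sigma)\gamma_k^2}.$$
Hence $1/\omega_{k+1}\le1+L\alpha_k/((1-2\sigma)\omega_k^2)$, and (8) follows from (7).

By (8), the numbers $z_k=L_\sigma a_k/\omega_k$ satisfy $z_{k+1}\le z_k^2$ for $k\ge k_0$. If one of them were less than $1$, they would decay doubly exponentially. This is impossible, because $1/\omega_k\ge q_k\ge1-2\sigma$ gives $z_k\ge2La_k$. □

The next lemma is a polygonal form of Fáry's comparison of length and total curvature [8]. It makes quantitative the use of the bounded level set in [9].

**Lemma 3.** *If $\beta_k\ge0$ and $x_k\in\Lambda$ for all $k$, then $\|u_k-u_{k-1}\|\le2\omega_k$ and*
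$$\sum_{k=0}^Nh_k\le D\Big(1+2\sum_{k=1}^N\omega_k\Big).$$

*Proof.* The first bound is trivial if $\beta_{k-1}=0$. Otherwise it follows by normalizing $d_k$ and $d_k+g_k=\beta_{k-1}d_{k-1}$. For the second, summation by parts gives
$$\sum_{k=0}^Nu_k^Ts_k=u_N^T(x_{N+1}-x_0)-\sum_{k=1}^N(u_k-u_{k-1})^T(x_k-x_0).\qquad\square$$

### 2.1 Strong Wolfe line search

**Theorem 1.** *Under Assumptions 1 and 2, every dominated method with steps satisfying (2) has*
$$\limsup_{k\to\infty}\alpha_k^{1/k}\ge\sqrt{1-2\sigma}.$$

*Proof.* If $\rho_j>1$, then $\beta_j>\beta_j^{NPRP}$. Hence $\beta_j\le\beta_j^{DY}$ and $\rho_j\le q_{j+1}/q_j$. By Lemma 1, the product of the $\rho_j$ over any block of consecutive indices with $\rho_j>1$ is at most $(1-2\sigma)^{-1}$. Among $k$ consecutive indices there are at most $(k+1)/2$ maximal such blocks. Every product of $k$ consecutive $\rho_j$ is therefore at most $(1-2\sigma)^{-(k+1)/2}$.

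Suppose that $\alpha_k\le a^k$ for large $k$, where $0<a<\sqrt{1-2\sigma}$. Lemma 2 gives $\omega_k\le L_\sigma a^k$ for large $k$, so $\sum\omega_k<\infty$. From (1) we have $(1-\omega_{k+1})Q_{k+1}\le\rho_kQ_k$. It follows that $Q_k=O((1-2\sigma)^{-k/2})$. But (6) gives $\Gamma Q_k\ge a^{-k}/L_\sigma$, a contradiction. □

Theorem 3 will show that this geometric decay occurs. The next proposition shows that it needs both the hybridization and a third variable. For the two parent methods, the argument is essentially that of [1, 4].

**Proposition 1.** *Under Assumptions 1 and 2 and conditions (2), we have $\sum\alpha_k=\infty$ for NPRP and for DY in every dimension, and for hNPRPDY when $n\le2$.*

*Proof.* Otherwise $\sum\omega_k^2<\infty$ by (7). We first show that the products of consecutive $\rho_k$ are bounded. For NPRP we have $\rho_k\le1$, and for DY the products telescope by Lemma 1.

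For hNPRPDY, the case $n=1$ cannot occur, since there $\omega_k=1/q_k\ge1/2$. Let $n=2$. We have $\hat g_k^Tu_k=-q_k\omega_k\to0$ and $u_{k+1}-u_k\to0$, so $|c_k|\to1$. Thus $\rho_k^{NPRP}\to0$, while $\rho_k^{DY}\ge1/3$. Eventually $\beta_k\le\beta_k^{DY}$, and the products telescope again.

Now $\|d_{k+1}\|^2=\beta_k^2\|d_k\|^2+(2q_{k+1}-1)\gamma_{k+1}^2$, which gives $(1-3\omega_{k+1}^2)Q_{k+1}^2\le\rho_k^2Q_k^2$. Hence $Q_k$ is bounded. This contradicts (6), because $\omega_k\to0$. □

### 2.2 Exact line search

With exact line search, the answer depends on a smoothness index $\nu\in[0,1]$.

**Assumption 3.** *If $\nu>0$, then $f$ is $C^2$ on $\mathcal N$ and $\|\nabla^2f(x)-\nabla^2f(z)\|\le M\|x-z\|^\nu$ there. If $\nu=0$, nothing further is assumed and we put $M=2L$.*

**Theorem 2.** *Under Assumptions 1–3, every dominated method with exact line search satisfies*
$$\limsup_{k\to\infty}k^{(1-\nu)/2}\alpha_k\ge\eta_0,$$
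*where $\eta_0>0$ depends only on $L$, $M$ and $D$. For $\nu=1$,*
$$\limsup_{k\to\infty}\alpha_k\ge\frac1{500(L+MD)}.$$

The idea is as follows. Small step lengths force $Q_k$ to be large, and it stays large only if the gradient keeps turning sharply. On a smooth function, sharp turns require long displacements. Lemma 3 limits their total length.

We now have $\tau_k=0$ and $q_k=1$. Put $m_k=\max\{1,r_k\}$. Formulas (3) and (5) give $\rho_k^H=1-\max\{c_k,0\}/m_k$. For a dominated method, the *loss* $\ell_k=1-\rho_k$ therefore satisfies

$$0\le\ell_k\le1,\qquad c_k\le\ell_km_k,\qquad Q_{k+1}\sqrt{1-\omega_{k+1}^2}=(1-\ell_k)Q_k. \tag{9}$$

The last identity follows from $g_{k+1}\perp d_k$. Call step $k$ *regular* if $\ell_k\le1/100$, and define
$$w_k=y_k/h_k,\qquad W_k=\|w_k\|\le L,\qquad \Delta_k=2L\omega_k+M(h_{k-1}+h_k)^\nu.$$

**Lemma 4.** *In the setting of Theorem 2, for every $k\ge1$:*

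(i) $\|w_k-w_{k-1}\|\le\Delta_k$;

(ii) $\hat g_k^Tw_k\le(\ell_km_k^2-1)\gamma_k/h_k$.

*If step $k$ is regular, then also:*

(iii) $m_k\omega_k\le2\alpha_kW_k$ *and* $\hat g_{k+1}^Tw_k\ge-2\ell_kW_k$;

(iv) $\hat g_{k+1}^Tw_k\ge W_k/10$ *if* $r_k\ge1/4$;

(v) $\hat g_k^Tw_k\le-W_k/6$ *if* $r_k\le4$.

*Proof.* Part (i) is trivial for $\nu=0$. For $\nu>0$, write $w_k=G_ku_k$ with $G_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt$. Then $\|G_k\|\le L$ and $\|G_k-G_{k-1}\|\le M(h_{k-1}+h_k)^\nu$, so Lemma 3 gives (i).

By (9),
$$\hat g_k^Ty_k=\gamma_k(c_kr_k-1)\le\gamma_k(\ell_km_k^2-1),\qquad \hat g_{k+1}^Ty_k=\gamma_k(r_k-c_k)\ge\gamma_k(r_k-\ell_km_k).$$
The first inequality is (ii). For a regular step, the identity $\|y_k\|^2=\gamma_k^2(1+r_k^2-2c_kr_k)$ gives
$$m_k\gamma_k/2\le\|y_k\|\le(1+r_k)\gamma_k\le2m_k\gamma_k.$$
Since $h_k=\alpha_k\gamma_k/\omega_k$, part (iii) follows. If $r_k\ge1/4$, then $r_k-\ell_km_k\ge0.24\,m_k$, which gives (iv). If $r_k\le4$, then $\ell_km_k^2-1\le-0.84$ and $\|y_k\|\le5\gamma_k$, which gives (v). □

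*Proof of Theorem 2.* Let $0<\eta\le1/(500(L+MD))$, and suppose that
$$\alpha_k\le a_k:=\eta k^{-(1-\nu)/2}\quad\text{for all large }k.$$
All pointwise estimates below are for large $k$. Lemma 2 gives $\omega_k\le2L\eta\le1/250$. From (9) and (4) we obtain

$$\log(Q_{k+1}/Q_k)\le\omega_{k+1}^2-\ell_k, \tag{10}$$

and, for a regular step,

$$\frac12\le\frac{Q_{k+1}}{Q_k}\le2,\qquad \frac1{2r_k}\le\frac{\omega_{k+1}}{\omega_k}\le\frac2{r_k}. \tag{11}$$

**Step 1: the total turning is small.** We claim that

$$\omega_k\le\tfrac12\omega_{k-1}+200L\eta(\ell_{k-2}+\ell_{k-1}+\ell_k)+14a_k(\Delta_{k-1}+\Delta_k). \tag{12}$$

If one of the steps $k-2,k-1,k$ is not regular, the second term suffices. If all three are regular and $r_{k-1}>4$, the first term suffices by (11). In the remaining case, Lemma 4(i), (iii) and (v) give
$$\Delta_{k-1}\ge\hat g_{k-1}^T(w_{k-2}-w_{k-1})\ge-\tfrac1{50}(W_{k-1}+\Delta_{k-1})+\tfrac16W_{k-1}.$$
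Hence $W_{k-1}\le7\Delta_{k-1}$ and $W_k\le7\Delta_{k-1}+\Delta_k$. Since $\omega_k\le2a_kW_k$, the claim follows.

Let $T_N$, $S_N$ and $E_N$ be the sums of $\omega_k$, $h_k$ and $\ell_k$ over $k\le N$. Lemma 3 gives $S_N\le2DT_N+O(1)$. Since $Q_k\ge1/\Gamma$, inequality (10) gives $E_N\le2L\eta T_N+O(1)$. The weighted arithmetic–geometric mean inequality gives
$$a_kh^\nu\le\eta\big((1-\nu)k^{-1/2}+h\big)\qquad(h>0).$$
Summing (12), we find
$$T_N\le\big(\tfrac12+1200L^2\eta^2+56L\eta+112MD\eta\big)T_N+56(1-\nu)M\eta\sqrt N+O(1).$$
The coefficient of $T_N$ on the right is at most $3/4$. Therefore
$$T_N\le224(1-\nu)M\eta\sqrt N+O(1).$$

If $\nu=1$, then $\sum\omega_k<\infty$. By (10), $Q_k$ is bounded, which contradicts (6). This proves the theorem for $\nu=1$.

From now on let $\nu<1$ and $\eta\le1$. The letter $C$ denotes constants depending only on $L,M,D$, and $\eta$ is taken small in terms of these constants. For large $N$ we have shown

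$$T_N+S_N+E_N\le C\eta\sqrt N. \tag{13}$$

**Step 2: an estimate when $Q_k$ is large.** Put $\mu=1+\nu/2$ and $H_k=h_k+h_{k+1}$. We claim that $Q_k\ge k^\mu$ implies

$$\omega_k^2\le\tfrac14\omega_{k+1}^2+C\eta^2(\ell_k+\ell_{k+1})+C\eta\Big(\frac1k+\frac{H_k}{\sqrt k}\Big). \tag{14}$$

If step $k$ is not regular, the second term suffices. If it is regular and $r_k<1/4$, the first term suffices by (11). Assume that it is regular and $r_k\ge1/4$.

*Case $\Delta_{k+1}\le W_k/20$.* Lemma 4(i) and (iv) give $\hat g_{k+1}^Tw_{k+1}\ge W_k/20\ge W_{k+1}/21$. Thus
$$\hat g_{k+1}^Tg_{k+2}\ge\gamma_{k+1}+\|y_{k+1}\|/21.$$
This implies $r_{k+1}\ge1$ and $c_{k+1}\ge1/21$, so $\ell_{k+1}\ge1/(21r_{k+1})$ by (9). On the other hand, (8) gives
$$r_{k+1}\le1+\frac{L\alpha_{k+1}}{\omega_{k+1}}\le\frac{3L\eta}{\omega_{k+1}}\le\frac{6L^2\eta^2}{\omega_k^2}.$$
Hence $\omega_k^2\le126L^2\eta^2\ell_{k+1}$.

*Case $\Delta_{k+1}>W_k/20$.* Lemma 4(iii) gives $m_k\omega_k\le40a_k(2L\omega_{k+1}+MH_k^\nu)$, and (11) gives $\omega_{k+1}\le8\omega_k$. For small $\eta$ it follows that $m_k\omega_k\le80Ma_kH_k^\nu$. Also, (4) and (11) give $H_k\le9a_km_k^2/(\omega_k^2Q_k)$. With $X=\sqrt k\,\omega_k$ and $Y=\sqrt k\,H_k$, these bounds imply
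$$m_kX\le80M\eta Y^\nu,\qquad X^2Y\le9\eta m_k^2.$$
If $Y\le1$, the first gives $X^2\le C\eta$. If $Y>1$, the second gives $X\le3m_k$, and then $X^2\le3m_kX\le C\eta Y$. In both cases $X^2\le C\eta(1+Y)$. This proves (14).

**Step 3: $Q_k\le4k^\mu$ for large $k$.** Suppose that $Q_k\ge k^\mu$ for $N_1\le k\le N_2$, with $N_1$ large. Summation by parts and (13) give
$$\sum_{k=N_1}^{N_2}\frac{H_k}{\sqrt k}\le C\Big(1+\log\frac{N_2}{N_1}\Big).$$
Sum (14), and bound the terms at the end of the range using $\omega_k\le2L\eta$ and $\ell_k\le1$. This yields
$$\sum_{k=N_1}^{N_2}\omega_k^2\le C\eta^2\sum_{k=N_1}^{N_2-1}\ell_k+C\eta\Big(1+\log\frac{N_2}{N_1}\Big).$$
For small $\eta$, inequality (10) now gives $Q_{N_2}\le2(N_2/N_1)^{1/2}Q_{N_1}$.

Since $\mu\ge1$, it follows that $Q_k<k^\mu$ for infinitely many $k$. At the first index $N_1$ of any later block on which $Q_k\ge k^\mu$, we have $Q_{N_1}\le2N_1^\mu$ by (10). Hence $Q_k\le4k^\mu$ throughout that block.

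**Step 4: the contradiction.** Let $N$ be large. By (13), the interval $[N,2N]$ contains six consecutive indices $j=k-1,\dots,k+4$ with
$$\omega_j+h_j+\ell_j\le C\eta N^{-1/2}.$$
These steps are regular. For $k\le j\le k+4$, Lemma 4(i)–(iii) give
$$(1-\ell_jm_j^2)\frac{\gamma_j}{h_j}\le-\hat g_j^Tw_j\le\Delta_j+2L\ell_{j-1}\le CN^{-\nu/2}.$$
By (4) and Step 3,
$$\frac{\gamma_j}{h_j}=\frac1{\omega_jh_jQ_j}\ge\frac{N^{-\nu/2}}{C\eta^2}.$$
For small $\eta$ we conclude that $\ell_jm_j^2\ge1/2$, and so $r_j\ge N^{1/4}$. Moreover, $\gamma_k=1/(\omega_kQ_k)\ge N^{-1}$. Therefore $\gamma_{k+5}\ge N^{1/4}$, which exceeds $\Gamma$ for large $N$. □

## 3 Extremal examples

As in Powell [13], we prescribe the iterates and gradients first and construct the function afterwards. Diao [7] uses a zigzag with transverse gradients and quadratics at its vertices. Liu et al. [12] use local corrections around an orbit accumulating on a circle to obtain a Hölder continuous Hessian. Our constructions use the same devices.

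### 3.1 Interpolation

A *formal run* is a sequence $(x_k,g_k)_{k\ge K}$ with $g_k\neq0$ that satisfies (1) and (3), with $d_K=-g_K$, $\alpha_k>0$ and $|\tau_k|\le\sigma$. Starting the indices at $K$ is only a relabelling.

Let $B_k$ be the closed ball with centre $x_k$ and radius $0.8h_k$. We call the run *separated* if:

- $\{x_k\}$ is bounded, $h_k\to0$, and $0.9\le h_{k+1}/h_k\le1.1$;
- $u_k^Tu_{k+1}\ge0$ for all $k$;
- $B_j\cap B_k=\emptyset$ whenever $|j-k|\ge2$.

**Lemma 5.** *Consider a separated formal run and numbers $f_k$ with $f_k-f_{k+1}\ge2\alpha_kp_k$. Put $A_k(x)=f_k+g_k^T(x-x_k)$. Assume one of the following.*

(a) *Both $f_k$ and $\gamma_k$ are $O(h_k^j)$ for every $j$.*

(b) *For some $0<\nu<1$ and some coercive $F\in C^3(\mathbb R^n)$, we have $\sup_{B_k}\|\nabla^i(A_k-F)\|=O(h_k^{2+\nu-i})$ for $0\le i\le3$.*

*Then the formal run is a run of hNPRPDY on a coercive function $f$, and it satisfies (2). In case (a), $f$ is $C^\infty$. In case (b), $f$ is $C^2$ and its Hessian is $\nu$-Hölder on bounded sets. If $\tau_k=0$, then $x_{k+1}$ is the first local minimizer of $f$ on the search ray.*

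*Proof.* In case (a), let $F$ be a coercive $C^\infty$ function that vanishes on a ball containing all the $B_k$. Choose $\lambda_k>0$ so small that
$$\lambda_k\le e^{-1/h_k},\qquad 2\lambda_kh_k^2<\alpha_kp_k,\qquad \lambda_{k+1}h_k^2\le\alpha_kp_k,$$
and put $P_k(x)=A_k(x)+\lambda_k\|x-x_k\|^2$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,0.6]$ and to $0$ on $[0.8,\infty)$. With $\chi_k(x)=\chi(\|x-x_k\|/h_k)$, define
$$f=F+\sum_{k\ge K}\chi_k(1-\chi_{k+1})(P_k-F).$$
Each point belongs to the supports of at most two terms, and $f=F$ outside a bounded set.

In case (a), every derivative of the $k$th term tends uniformly to zero, so $f\in C^\infty$. In case (b), the $i$th derivative of that term is $O(h_k^{2+\nu-i})$ for $i\le3$, so the series converges in $C^2$. The Hessians of that term at two points $x$ and $z$ differ by
$$O\big(\min\{h_k^\nu,\,h_k^{\nu-1}\|x-z\|\}\big)=O(\|x-z\|^\nu).$$
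At most four terms contribute for a given pair $x,z$. This proves the Hölder continuity.

Near $x_k$ we have $f=P_k$. Hence $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$, and (2) holds.

By separation, only $\chi_k$ and $\chi_{k+1}$ can be nonzero on the segment $[x_k,x_{k+1}]$. On this segment $\chi_k=1$ wherever $\chi_{k+1}<1$, so there
$$f=(1-\chi_{k+1})P_k+\chi_{k+1}P_{k+1}.$$
Suppose that $\tau_k=0$. Both $P_k$ and $P_{k+1}$ have negative slope along the segment before $x_{k+1}$, and
$$P_k\ge f_k-\alpha_kp_k\ge f_{k+1}+\alpha_kp_k\ge P_{k+1}.$$
Since $\chi_{k+1}$ is nondecreasing along the segment, $f$ has negative slope before $x_{k+1}$. At $x_{k+1}$ it has a strict local minimum on the ray, because $\lambda_{k+1}>0$. □

The functions given by Lemma 5 satisfy Assumptions 1 and 2.

### 3.2 Geometric decay under the strong Wolfe conditions

**Theorem 3.** *For all $0<\delta<\sigma<1/2$, there are a coercive $f\in C^\infty(\mathbb R^3)$ and a run of hNPRPDY satisfying (2) such that*
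$$\lim_{k\to\infty}\alpha_k^{1/k}=\sqrt{1-2\sigma}.$$
*In particular, $\sum\alpha_k<\infty$.*

*Proof.* We make the method alternate between its two parents. Put $h_k=(k+100)^{-2}$ and $\gamma_1=1$. For even $k\ge2$ put
$$\varepsilon_k=\sigma/k^2,\qquad \gamma_k=e^{-\sqrt k},\qquad \gamma_{k+1}=\varepsilon_k\gamma_k/2.$$
The value $\gamma_0$ is chosen below. We prescribe
$$(\tau_k,c_k)=\begin{cases}(0,0),&k=0,\\(-\sigma,0),&k\text{ odd},\\(\sigma,-\varepsilon_k),&k\ge2\text{ even}.\end{cases}$$

These data determine $\rho_k$ and $q_k$ independently of $\gamma_0$. First, $\rho_0=q_1=1$. For odd $k$, HS and DY coincide, so
$$\rho_k=\frac1{(1-\sigma)q_k},\qquad q_{k+1}=\frac1{1-\sigma}.$$
For even $k\ge2$, formula (5) gives
$$\rho_k^{DY}=\frac{1-\sigma}{1+\sigma}<\rho_k^{NPRP}=1-\varepsilon_k<\rho_k^{HS}=\frac{3(1-\sigma)}{1+\sigma}.$$
Hence
$$\rho_k=1-\varepsilon_k,\qquad q_{k+1}=\frac{1-2\sigma+\sigma\varepsilon_k}{1-\sigma},\qquad \rho_{k+1}=\frac1{1-2\sigma+\sigma\varepsilon_k}.$$
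It follows that
$$\Pi_k:=\prod_{j<k}\rho_j\asymp(1-2\sigma)^{-k/2},\qquad Z:=\sum_{k\ge1}\frac1{\gamma_k\Pi_k}<\infty.$$
Choose $\gamma_0>0$ with $\gamma_0Z\le(1-2\sigma)/100$.

We now construct the vectors by induction. Take $g_0\perp g_1$ with the prescribed norms, and suppose that $g_0,\dots,g_k$ have been found, with $k\ge1$. The vectors $v_j=d_j/(\gamma_j^2\Pi_j)$ satisfy $v_{j+1}=v_j-g_{j+1}/(\gamma_{j+1}^2\Pi_{j+1})$. Therefore

$$\|\gamma_0v_k-u_0\|\le\gamma_0Z\le1/100. \tag{15}$$

In particular $\|d_k\|\ge\gamma_k^2\Pi_k/(2\gamma_0)$, so $|\hat g_k^Tu_k|=q_k\omega_k\le4\gamma_0Z\le0.04$.

We need a unit vector $\hat g_{k+1}$ with
$$\hat g_{k+1}^T\hat g_k=c_k,\qquad \hat g_{k+1}^Tu_k=\frac{\tau_kq_k\gamma_k^2}{\gamma_{k+1}\|d_k\|}.$$
The first value has modulus at most $1/8$. The second has modulus at most $2\gamma_0\rho_k/(\gamma_{k+1}\Pi_{k+1})\le0.02$. The Gram matrix of $\hat g_k$ and $u_k$ has smallest eigenvalue at least $0.96$, so the solution in their span has norm less than $1$. Adding an orthogonal component in $\mathbb R^3$ completes the induction.

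Put $x_0=0$ and $x_{k+1}=x_k+h_ku_k$. By (15), $\|u_k-u_0\|\le0.02$. For $j\ge k+2$ we get
$$\|x_j-x_k\|\ge0.98(h_k+h_{k+1})>0.8(h_k+h_j),$$
so the run is separated. Since $\alpha_jp_j\le h_j\gamma_j$, Lemma 5(a) applies with $f_k=2\sum_{j\ge k}\alpha_jp_j$. Finally, (15) gives
$$\alpha_k=\frac{h_k}{\|d_k\|}\asymp\frac{h_k}{\gamma_k^2}(1-2\sigma)^{k/2},$$
and $(h_k/\gamma_k^2)^{1/k}\to1$. □

### 3.3 Decay under exact line search

Identify $\mathbb R^2$ with $\mathbb C$. For a polygon $(x_k)_{k\ge K}$ with unit edge directions $u_k$, define the turning angles by $u_k=e^{i\varphi_k}u_{k-1}$.

**Lemma 6.** *Suppose that the $\varphi_k$ alternate in sign and $0<|\varphi_k|<\pi/2$. For every $Q_K>0$, the polygon carries a formal run with $\tau_k=0$ and $c_k\le0$ such that, for $k>K$,*
$$Q_k=\frac{Q_{k-1}}{\cos\varphi_k},\qquad \gamma_k=\frac1{Q_k|\sin\varphi_k|},\qquad \alpha_k=h_kQ_k\sin^2\varphi_k,\qquad \alpha_kp_k=\frac{h_k}{Q_k}.$$
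*The last identity also holds for $k=K$.*

*Proof.* Define $Q_k$ and $\gamma_k$ by the first two formulas. Put $g_K=-u_K/Q_K$, and $g_k=-i\gamma_k\operatorname{sgn}(\varphi_k)u_{k-1}$ for $k>K$. Then $g_{k+1}\perp u_k$. Also $c_K=0$, and $c_k=-\cos\varphi_k$ for $k>K$. By induction, (3) gives $\rho_{k-1}=1$ and
$$d_k=-g_k+\gamma_k^2Q_{k-1}u_{k-1}=\gamma_k^2Q_k(i\sin\varphi_k+\cos\varphi_k)u_{k-1}=\gamma_k^2Q_ku_k.$$
The remaining identities follow from (4). □

**Theorem 4.** *Let $0<\nu<1$ and $0<\kappa<(1-\nu)/2$. There is a coercive $f\in C^2(\mathbb R^2)$, with Hessian $\nu$-Hölder on bounded sets, on which a run of hNPRPDY with exact line search satisfies $\alpha_k\asymp k^{-\kappa}$. Every step goes to the first local minimizer on the search ray.*

Taking $\nu$ small shows that the exponent $1/2$ in the case $\nu=0$ of Theorem 2 is also sharp.

*Proof.* Choose $0<\varepsilon\le1/20$ with $(1+\nu)(1/2+\varepsilon)\le1-\kappa$, and put $A=\sqrt{3+2\varepsilon-2\kappa}$. For $k\ge K$, with $K$ large, define a zigzag spiral $x_k=R_ke^{i\vartheta_k}$ by
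$$R_k=1+k^{-2\varepsilon}+(-1)^k\frac{A\sqrt\varepsilon}4k^{-1-\varepsilon},\qquad \vartheta_{k+1}-\vartheta_k=\sqrt\varepsilon\,k^{-1/2-\varepsilon}.$$
Taylor expansion gives
$$s_k=ie^{i\vartheta_k}R_{k+1}\sqrt\varepsilon\,k^{-1/2-\varepsilon}\Big(1+i(-1)^k\frac A{2\sqrt k}+O(k^{-1/2-\varepsilon})\Big).$$
Consequently
$$h_k\sim\sqrt\varepsilon\,k^{-1/2-\varepsilon},\qquad \varphi_k=(-1)^kAk^{-1/2}+O(k^{-1/2-\varepsilon}).$$
Since $-\log\cos\varphi_k=A^2/(2k)+O(k^{-1-\varepsilon})$, Lemma 6 gives a formal run with
$$Q_k\asymp k^{A^2/2},\qquad \gamma_k\asymp k^{\kappa-1-\varepsilon},\qquad \alpha_k\asymp k^{-\kappa},\qquad \alpha_kp_k\asymp k^{\kappa-2-2\varepsilon}.$$

To check separation, let $j\ge k+2$. If $\vartheta_j-\vartheta_k\le\pi$, then $R_j,R_k\ge1$ gives
$$\|x_j-x_k\|\ge2\sin\frac{\vartheta_{k+2}-\vartheta_k}2=(2-o(1))h_k.$$
Otherwise $j-k>\pi k^{1/2+\varepsilon}/\sqrt\varepsilon$, and
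$$\|x_j-x_k\|\ge R_k-R_j\ge(2\pi-o(1))h_k.$$
Both estimates are uniform in $j$, and $h_j\le(1+o(1))h_k$. So the run is separated when $K$ is large.

Now put
$$b=1+\frac{1-\kappa}{2\varepsilon}>6,\qquad F(x)=\max\{0,\|x\|-1\}^b,\qquad f_k=k^{-2\varepsilon b}.$$
Then $f_k-f_{k+1}\asymp k^{\kappa-2-2\varepsilon}$. The numbers $\alpha_kp_k$ are proportional to $1/Q_K$, so a large $Q_K$ gives $f_k-f_{k+1}\ge2\alpha_kp_k$ for all $k\ge K$.

On $B_k$ we have $\|x\|-1\asymp k^{-2\varepsilon}$. Hence, for $j=1,2,3$,
$$\|\nabla^jF\|=O\big(k^{\kappa-1+2\varepsilon(j-1)}\big)=O(h_k^{2+\nu-j}).$$
Also $\gamma_k=O(h_k^{1+\nu})$, and $F$ takes the value $f_k$ at the point $(1+k^{-2\varepsilon})e^{i\vartheta_k}\in B_k$. Therefore $A_k-F=O(h_k^{2+\nu})$ on $B_k$, and Lemma 5(b) applies. □

The last example shows that the upper limit in Theorem 2 cannot be replaced by a lower limit, even for $C^\infty$ functions.

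**Theorem 5.** *There is a coercive $f\in C^\infty(\mathbb R^2)$ on which a run of hNPRPDY with exact line search has $\alpha_k\to0$ along a set of indices of density one. Every step goes to the first local minimizer on the search ray.*

*Proof.* Let $b=-\log\cos(1/10)$ and $h_k=k^{-2}$. Put $\varphi_k=(-1)^k/10$ if $k$ is a perfect square, and $\varphi_k=(-1)^ke^{-2b\sqrt k/3}$ otherwise.

Consecutive squares have opposite parity, and the other angles are absolutely summable. For large $K$, every $u_k$ therefore lies within an angle $0.11$ of $u_K$. As in Theorem 3, the run given by Lemma 6 is separated.

Lemma 6 gives $Q_k\asymp e^{b\sqrt k}$ and $\gamma_k=O(e^{-b\sqrt k/3})$. For nonsquare $k$ it gives $\alpha_k\asymp k^{-2}e^{-b\sqrt k/3}$. Apply Lemma 5(a) with $f_k=2\sum_{j\ge k}\alpha_jp_j$. □

**Remark 1.** In Theorems 4 and 5 we have $c_k\le0$, so hDYz generates the same iterates. Both theorems therefore hold for that method too.

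**Remark 2.** The steps in Theorem 3 are chosen among those allowed by (2), and a particular line search code need not select them. Theorem 4 shows that the exponent in Theorem 2 is sharp for $\nu<1$. It does not decide whether the endpoint rate $k^{-(1-\nu)/2}$ is attained.

## Conclusion

The uniform bound $\alpha_k\ge\lambda$ withdrawn in [3] fails for hNPRPDY even on a coercive $C^\infty$ function with exact line search. For bounded level sets and Lipschitz gradients, sharp weaker bounds take its place. Under the strong Wolfe conditions, switching between NPRP and DY can produce geometric decay, and the smallest possible rate is $\sqrt{1-2\sigma}$. Under exact line search, the critical decay exponent is $(1-\nu)/2$ for a $\nu$-Hölder Hessian. On this scale, Lipschitz continuity of the Hessian is exactly the condition that excludes $\alpha_k\to0$.
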